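\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Derivation of the Capacity and Minimum Energy Function of a Cell-Partitioned Mobile Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the capacity theorem of Urgaonkar and Neely for a
cell-partitioned mobile ad hoc network. As in their model, users move
independently according to a common finite ergodic Markov chain, exchange
traffic in pairs at a common rate, and forward uncoded packets within a cell
or to an adjacent cell. We assign a packet height $1$ at its source, $1/2$ at
a relay, and $0$ at its destination. The capacity is the largest rate per user
at which the cells can lower the total height, and greedy descent attains it.
One argument covers all values of the two transmission rates, and it needs no
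mixing-time estimate. The same heights give the minimum energy function.
For our version of the $2$-hop relay algorithm, we also obtain delay bounds
that are no larger than the original ones and that save a logarithmic factor
in heavy traffic.
\end{abstract}

\begin{IEEEkeywords}
delay tolerant networks, network capacity, minimum energy scheduling,
potential function, Poisson equation
\end{IEEEkeywords}

\section{Introduction}

The capacity of a mobile network tells us how much traffic it can carry with
finite average delay. The minimum energy function tells us how much power a
given amount of traffic requires. Both are optima over all scheduling and
routing policies. Urgaonkar and Neely \cite{UN} determined both exactly for a
cell-partitioned network with Markovian mobility. This paper gives a simpler
proof of their formulas, in the same model.

Scaling laws for static networks go back to \cite{GK}. The work in \cite{GT}
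introduced $2$-hop relaying as a way to turn mobility into throughput. Neely
and Modiano \cite{NM} found the exact capacity of a cell-partitioned network
with same cell communication. Related exact results cover Poisson meetings
\cite{Chen} and finite relay buffers \cite{Liu}. When arrivals and service
are memoryless, one packet at a time, the relay algorithm can be analyzed
quickly through reversibility of the source queue \cite{NM,Chen}.

That shortcut is not available in the model of \cite{UN}, which has batch
arrivals, two transmission rates, and Markovian mobility. There, necessity is
proved by classifying packets according to their numbers of hops of each
type. Sufficiency is proved with a network-wide Lyapunov function whose drift
is conditioned on the state $d$ slots earlier. This requires a multiplicative
mixing estimate for the joint locations, a comparison of present and past
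backlogs, and a joint tuning of $d$ and a scheduling bias. Sufficiency is
written out for one of the two rate regimes. The energy lower bound is a
separate argument with four linear programs.

In this work, the upper bound and the algorithm both come from one height
function. Arrivals raise the total height and each cell can lower it only by
a limited amount, which proves necessity. For sufficiency, each cell picks a
steepest descent at random. By symmetry, a single throttling parameter then
gives every queue the same load, and a one-slot drift bound for one queue
finishes the proof (Sec.~\ref{sec:cap}). Putting a price on each transmission
in the same argument gives the minimum energy function
(Sec.~\ref{sec:energy}).

The ingredients have clear precedents. Our heights are node potentials, as in
flow duality, and they encode the observation of \cite{NM,UN} that a direct
transmission is worth two relay transmissions. Our algorithm is a variant of
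the relay algorithms in those papers, which also use symmetry among relays.
Slowing the first hop to give the relays slack is done in \cite{UN}. We write
the algorithm as the backpressure rule of \cite{TE} with backlogs replaced by
fixed heights. The Lyapunov function in Lemma~\ref{lem:queue} is that of
Grosof, Hong, and Harchol-Balter \cite{GHH}, who work in continuous time and
trace its correction term to \cite{FF}; see also \cite{HG}. Our contribution
is the short proof that results from combining these ideas. None of the
results of these papers is used in that proof.

\section{Network Model}
\label{sec:model}

We use the model of \cite{UN} throughout.

\subsection{Cell-Partitioned Structure}
There are $C$ cells and an even number $N\ge2$ of users, and $\theta=N/C$.
The other cells that are adjacent to cell $c$ form the set $\mathcal B_c$.

\subsection{Mobility Model}
In slotted time, the users follow independent copies of an irreducible
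aperiodic Markov chain on the cells, from arbitrary initial positions. Its
stationary distribution $(\pi_c)$ need not be uniform. The vector $\chi(t)$
of all locations is then a finite irreducible aperiodic chain whose
steady-state distribution is a product. Let $P$ be the transition matrix of
$\chi(t)$. For a function $g$ of the locations, let $\bar g$ be its
steady-state mean.

We use two elementary facts about such a chain (see \cite{LP}). First,
$\frac1T\sum_{t<T}g(\chi(t))\to\bar g$ almost surely and in mean. Second, the
Poisson equation
\begin{equation}
g+Ph-h=\bar g \label{eq:poisson}
\end{equation}
has a solution $h$ with $\min h=0$. Indeed, the left null space of $I-P$ is
spanned by the steady-state distribution, so $g-\bar g$ lies in the range of
$I-P$, and a constant can be added to any solution.

\subsection{Traffic Model}
The users form $N/2$ pairs, and $k^*$ denotes the partner of $k$. Session $k$
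has source $k$ and destination $k^*$. The other $N-2$ users are its
\emph{relays}. In slot $t$, source $k$ receives $A_k(t)\le A_{\max}$ new
packets, with mean $\lambda$. Arrivals are i.i.d.\ over slots and independent
of mobility. The network starts empty.

Let $U(t)$ count the undelivered packets at the start of slot $t$. A policy
is \emph{stable} if
\[
\overline U=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\{U(t)\}<\infty .
\]
As in \cite{UN}, average delay is given by Little's formula
$\overline D=\overline U/(N\lambda)$. The \emph{capacity} is the supremum of
the rates $\lambda$ that admit a stable policy.

\subsection{Communication Model}
In each slot, at most one user per cell transmits, to one receiver, at a cost
of one unit of energy. User $i$ can send up to $R_{ij}$ packets to user $j$.
Here $R_{ij}=R_1$ if $j$ is in the same cell, $R_{ij}=R_2$ if $j$ is in an
adjacent cell, and $R_{ij}=0$ otherwise, where $R_1\ge R_2\ge0$ are integers.
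Cells do not interfere, and a user can send and receive in the same slot.
Packets may be stored, forwarded, and copied, but not coded.

\section{Network Capacity}
\label{sec:cap}

Draw the locations from the steady-state distribution and choose a cell
uniformly at random. Define the probabilities that this cell contains:
\begin{itemize}
\item[$q$:] a pair of partners;
\item[$p$:] two or more users;
\item[$q'$:] just one user, whose partner is in an adjacent cell;
\item[$p'$:] just one user, while some adjacent cell is occupied;
\item[$q''$:] no pair of partners, but a user whose partner is in an
adjacent cell;
\item[$p''$:] two or more users, none of whose partners is in this cell or an
adjacent one.
\end{itemize}
Closed forms are given in Appendix A.

\begin{thm}[Urgaonkar and Neely \cite{UN}]\label{thm:cap}
The network of Sec.~\ref{sec:model} has capacity
\[
\mu=\begin{cases}
\frac{R_1q+R_1p+R_2q'+R_2p'}{2\theta}, & R_1\ge2R_2,\\[3pt]
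\frac{2R_1q+2R_2q''+R_1p''+R_2(p'-q')}{2\theta}, & R_2\le R_1<2R_2.
\end{cases}
\]
If $\lambda>\mu$, the backlog grows linearly, almost surely, under every
policy. If $\lambda<\mu$, the network is stabilized by a stationary randomized
$2$-hop algorithm whose scheduling decisions ignore the backlogs.
\end{thm}

We first express $\mu$ in terms of heights. The \emph{height} of user $i$ for
session $k$ is
\[
v_k(i)=\begin{cases}1,&i=k,\\ 0,&i=k^*,\\ 1/2,&\text{otherwise.}\end{cases}
\]
The \emph{move} $(i,j,k)$ offers the link from $i$ to $j$ to session $k$. Its
\emph{rate} is $R_{ij}$ and its \emph{gain} is $R_{ij}\,(v_k(i)-v_k(j))$. Let
$G_c$ be the largest gain of a move whose sender is in cell $c$, or $0$ if no
such move has positive gain. It is a function of the locations alone, and we
write $G_c(t)$ for its value in slot $t$. Let $G$ be its steady-state value in
a uniformly random cell.

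The largest drop in height across a link is $1$ between partners and $1/2$
between non-partners. So there are four types of link:
\begin{center}
\footnotesize
\begin{tabular}{lccc}
\hline
 & Best & \multicolumn{2}{c}{Probability}\\
Type of link & gain & $R_1\ge2R_2$ & $R_1<2R_2$\\
\hline
1. partners, same cell & $R_1$ & $q$ & $q$\\
2. non-partners, same cell & $R_1/2$ & $p-q$ & $p''$\\
3. partners, adjacent & $R_2$ & $q'$ & $q''$\\
4. non-partners, adjacent & $R_2/2$ & $p'-q'$ & $p'-q'$\\
\hline
\end{tabular}
\end{center}
The gains are non-increasing in the order $1,2,3,4$ if $R_1\ge2R_2$, and in
the order $1,3,2,4$ otherwise. The table lists the probability that a type is
the first available one in that order, as read off from the definitions
above. Hence, in both regimes,
\begin{equation}
\mu=\frac{\E\{G\}}{\theta}=\frac1N\sum_c\overline G_c. \label{eq:mu}
\end{equation}
The rest of the proof uses only this expression for $\mu$.

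\subsection{Proof of Necessity}

\begin{IEEEproof}
Give each packet the lowest height, for its session, of any user that has
held it. A packet arrives at height $1$ and has height $0$ once delivered, so
the total height is at most $U(t)$. Sending a session $k$ packet from $i$ to
$j$ lowers it by at most $(v_k(i)-v_k(j))^+$. A transmission from cell $c$
therefore lowers the total by at most $G_c(t)$. Let $I_c(t)\in\{0,1\}$
indicate such a transmission. Under any policy,
\begin{equation}
U(T)\ge\sum_{t<T}\Big(\sum_kA_k(t)-\sum_cI_c(t)G_c(t)\Big). \label{eq:height}
\end{equation}
Use $I_c(t)\le1$ and take time averages. By (\ref{eq:mu}),
$\liminf_T U(T)/T\ge N(\lambda-\mu)$ almost surely. If $\lambda>\mu$, Fatou's
lemma gives $\E\{U(T)\}\to\infty$, so the policy is unstable.
\end{IEEEproof}

\subsection{Proof of Sufficiency}
\label{sec:suff}

Let $0<\lambda<\mu$ and put $\sigma=\sqrt{\lambda/\mu}<1$.

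\textbf{Greedy Descent Algorithm:} In every slot, each cell $c$ with $G_c>0$
acts as follows.
\begin{enumerate}
\item Select a move $(i,j,k)$ uniformly among those with sender in $c$ and
gain $G_c$.
\item If $i=k$, cancel the move with probability $1-\sigma$. If the move is
not cancelled, $i$ passes $R_{ij}$ packets of session $k$ to $j$, or all that
it has if it has fewer.
\end{enumerate}
Every selected move goes downhill. It thus has the form $(k,k^*,k)$,
$(k,r,k)$, or $(r,k^*,k)$, with $r$ a relay of session $k$, and no packet takes
more than two hops. Let $f(i,j,k)$ be the steady-state mean of $R_{ij}$ times
the indicator that step 1 selects $(i,j,k)$.

\begin{lem}\label{lem:sym}
There are constants $b_1,b_2$ with $b_1+(N-2)b_2=\mu$ such that, for every
session $k$ and each of its relays $r$,
\[
f(k,k^*,k)=b_1,\qquad f(k,r,k)=f(r,k^*,k)=b_2.
\]
\end{lem}

\begin{IEEEproof}
A relabeling of the users that preserves the pairing changes neither the
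steady-state distribution nor the selection rule. Such relabelings act
transitively on ordered pairs of partners, and on ordered pairs of distinct
non-partners. So $f(k,k^*,k)$ is a constant $b_1$ and $f(k,r,k)$ is a constant
$b_2$. The moves $(r,k^*,k)$ and $(r,k^*,r)$ use the same link and both descend
by $1/2$. They are always tied, so $f(r,k^*,k)=f(r,k^*,r)=b_2$.

Finally, the mean total gain of the selected moves is $N\mu$ by
(\ref{eq:mu}). Counted by sessions, it is
$N[b_1+(N-2)(\frac12b_2+\frac12b_2)]$.
\end{IEEEproof}

It remains to treat a single queue. Let $\mathcal F_t$ be the history at the
start of slot $t$, including $\chi(t)$.

\begin{lem}\label{lem:queue}
Let a queue backlog satisfy $Q(0)=0$ and
\[
0\le Q(t+1)\le(Q(t)-S(t))^++A(t).
\]
Suppose $A(t),S(t)\in[0,K]$ have conditional means $a(\chi(t))$ and
$s(\chi(t))$ given $\mathcal F_t$, with $\bar a<\bar s$. Let $h$ solve
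(\ref{eq:poisson}) for $g=a-s$, with $\min h=0$ and $\max h=H$. Then
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\{Q(t)\}\le\frac{K+H}{1-\bar a/\bar s}.
\]
\end{lem}

\begin{IEEEproof}
Put $L(t)=Q(t)^2+2Q(t)h(\chi(t))\ge0$. Write $Q,A,S$ for the values in slot
$t$. We have $Q(t+1)^2\le(Q-S)^2+A^2+2QA$ and $Q(t+1)\le Q+A$. Therefore
\begin{align*}
L(t+1)-L(t)\le{}&K(A+S)+2HA\\
&+2Q\big[A-S+h(\chi(t+1))-h(\chi(t))\big].
\end{align*}
By (\ref{eq:poisson}), the bracket has conditional mean $\bar a-\bar s$ given
$\mathcal F_t$. Take expectations and sum, using $L(0)=0\le L(T)$:
\[
2(\bar s-\bar a)\sum_{t<T}\E\{Q\}\le\sum_{t<T}\E\{K(A+S)+2HA\}.
\]
After division by $T$, the right side tends to
$K(\bar a+\bar s)+2H\bar a\le2(K+H)\bar s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:cap}]
Each session has one queue at its source and one at each relay. Apply
Lemma~\ref{lem:queue} with $K=\max(A_{\max},R_1)$. Let $S(t)$ be the rate of
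the uncancelled move out of the queue, or $0$ if there is none. Let $A(t)$ be
the new arrivals at a source, and the rate of the uncancelled incoming move at
a relay. These offered rates do not depend on backlogs. By
Lemma~\ref{lem:sym},
\[
(\bar a,\bar s)=\begin{cases}
(\sigma^2\mu,\ \sigma\mu)&\text{at a source,}\\
(\sigma b_2,\ b_2)&\text{at a relay.}
\end{cases}
\]
If $b_2=0$, the relay queues stay empty, since every location vector has
positive steady-state probability. Every other queue has load
$\bar a/\bar s=\sigma<1$, and hence finite average backlog.
\end{IEEEproof}

\subsection{Discussion and Delay Bound}

The quantity $2G_c$ is the variable $Z_c$ in the necessity proof of
\cite{UN}. Viewing it as a drop in height lets it define the algorithm as
well. The $2$-hop restriction, the preference order in each regime, and the
even split of relay links between first and second hops all follow from
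step~1. The individual rates $b_1$ and $b_2$ are never computed.

Independence of the users is not essential. The proof needs only that
$\chi(t)$ is a finite ergodic chain whose steady-state distribution is
invariant under relabelings that preserve the pairing.

The speed of mixing enters only if an explicit delay bound is wanted. Define
\[
\tau=\sum_{t\ge0}\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV}.
\]
The terms decay geometrically for a finite irreducible aperiodic chain
\cite{LP}, so $\tau<\infty$.

\begin{thm}\label{thm:delay}
In the network of Sec.~\ref{sec:model}, let $\lambda=\rho\mu>0$ with $\rho<1$,
and let $K=\max(A_{\max},R_1)$. The Greedy Descent Algorithm satisfies
\begin{equation}
\overline D\le\frac{2(N-1)K(2\tau+1)}{\lambda(1-\rho)}. \label{eq:delay}
\end{equation}
\end{thm}

\begin{IEEEproof}
Iterating (\ref{eq:poisson}) gives
$h(x)-h(y)=\sum_{t\ge0}(P^tg(x)-P^tg(y))$. In Lemma~\ref{lem:queue} we have
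$|g|\le K$, so $H\le2K\tau$. Add the bounds for the $N(N-1)$ queues, use
$1/(1-\sigma)\le2/(1-\rho)$, and divide by $N\lambda$.
\end{IEEEproof}

For a fixed network, (\ref{eq:delay}) is $O(1/(1-\rho))$ as $\rho\to1$. The
bound in \cite[Theorem 2]{UN}, for the algorithm used there, has an additional
factor of order $\log(1/(1-\rho))$. Appendix B shows that (\ref{eq:delay}) is
no larger than that bound at any load.

\section{Minimum Energy Function}
\label{sec:energy}

The average energy per user of a policy is $\overline e=\limsup_T e(T)$, where
\[
e(T)=\frac1{NT}\sum_{t<T}\sum_c\E\{I_c(t)\}.
\]
List the positive gains in the table of Sec.~\ref{sec:cap} as
$w_1\ge w_2\ge\cdots$, with probabilities $m_1,m_2,\ldots$. Let $\Phi$ be the
piecewise linear function on $[0,\mu]$ that joins the origin and the successive
points
\[
\Big(\frac1\theta\sum_{l\le n}m_lw_l,\ \frac1\theta\sum_{l\le n}m_l\Big),
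\qquad n=1,2,\ldots
\]
For $R_1\ge2R_2$, this is the function in \cite[Theorem 3]{UN}. Its slopes are
$1/R_1$, $2/R_1$, $1/R_2$, $2/R_2$, with breakpoints at
\[
\frac{R_1q}{\theta},\qquad\frac{R_1(p+q)}{2\theta},\qquad
\frac{R_1(p+q)+2R_2q'}{2\theta},
\]
where pieces of length zero are omitted.

\begin{thm}\label{thm:energy}
In the network of Sec.~\ref{sec:model}, let $0<\lambda<\mu$. Every stable
policy has $\overline e\ge\Phi(\lambda)$. For each $\nu\in(\lambda,\mu]$, some
stable $2$-hop policy has $\overline e\le\Phi(\nu)$ and satisfies
(\ref{eq:delay}) with $\rho=\lambda/\nu$. Thus $\Phi(\lambda)$ is the infimum
of $\overline e$ over stable policies.
\end{thm}

The curve $\Phi$ uses up the largest gains first. So for each
$\nu\in(0,\mu]$ there are a threshold $w>0$ and a function $u$ with values in
$[0,1]$, equal to $1$ above $w$ and to $0$ below $w$, such that
\begin{equation}
\E\{Gu(G)\}=\theta\nu,\qquad\E\{u(G)\}=\theta\Phi(\nu). \label{eq:threshold}
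\end{equation}

\subsection{Proof of Necessity}

\begin{IEEEproof}
Take $\nu=\lambda$ in (\ref{eq:threshold}). Then
\[
\E\{(G-w)^+\}=\E\{(G-w)u(G)\}=\theta(\lambda-w\Phi(\lambda)).
\]
Insert $I_cG_c\le wI_c+(G_c-w)^+$ into (\ref{eq:height}), take expectations,
and divide by $NT$. This gives
\[
\frac{\E\{U(T)\}}{NT}+w\,e(T)\ge w\Phi(\lambda)-o(1).
\]
Under a stable policy, $\E\{U(T)\}$ is bounded along some sequence
$T\to\infty$. Hence $\overline e\ge\Phi(\lambda)$.
\end{IEEEproof}

\subsection{Proof of Sufficiency}

\begin{IEEEproof}
Choose $u$ as in (\ref{eq:threshold}). Run the Greedy Descent Algorithm with
$\sigma=\sqrt{\lambda/\nu}$, but let cell $c$ act in a slot only with
probability $u(G_c)$. Then $\overline e\le\E\{u(G)\}/\theta=\Phi(\nu)$. The
selection rule is still invariant under relabeling and still treats tied moves
equally. The mean total gain of the selected moves is now $N\nu$. So
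Lemma~\ref{lem:sym} holds with $\nu$ in place of $\mu$, and every queue that
receives traffic has load $\sigma$. Lemma~\ref{lem:queue} and the bound
$H\le2K\tau$ give (\ref{eq:delay}) as before.
\end{IEEEproof}

\section{Conclusions}

In the cell-partitioned model with paired traffic at a common rate, one random
variable $G$ determines both performance limits. Its mean gives the capacity,
and its distribution gives the minimum energy function. The proof uses a
height function with three values, a symmetry of the greedy rule, and a drift
bound for one queue. The symmetry step relies on the pairing and on equal
input rates, and we make no claim about other traffic patterns.

\section*{Appendix A\\Closed Forms for the Probabilities}

Fix a cell $c$ and put $x=\pi_c$ and $y=\sum_{j\in\mathcal B_c}\pi_j$. Each user
is independently in $c$ with probability $x$ and in an adjacent cell with
probability $y$. Each pair is independently inside $c$ with probability $x^2$,
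and split between $c$ and an adjacent cell with probability $2xy$. Thus
$q,p,q',p',q''$ are the averages over $c$ of
\begin{align*}
q_c&=1-(1-x^2)^{N/2},\\
p_c&=1-(1-x)^N-Nx(1-x)^{N-1},\\
q'_c&=Nxy(1-x)^{N-2},\\
p'_c&=Nx\big[(1-x)^{N-1}-(1-x-y)^{N-1}\big],\\
q''_c&=(1-x^2)^{N/2}-(1-x^2-2xy)^{N/2}.
\end{align*}
Both probability columns of the table sum to the probability that some link
is available. Hence $p''=p+q'-q-q''$. Binomial expansion gives the sums for
$q''$ and $p''$ in \cite[Eq.~(2)]{UN}.

\section*{Appendix B\\Comparison of Delay Bounds}

This appendix is not needed for Theorems~\ref{thm:cap}--\ref{thm:energy}. The
delay bounds of \cite{UN} are stated for $R_1\ge2R_2$. They use constants
$\alpha>1$ and $0<\gamma<1$ such that, from any starting cell, a user is in cell
$c$ after $t\ge1$ slots with probability at least $\pi_c(1-\alpha\gamma^t)$. Two
such single-user distributions are within $\alpha\gamma^t$ in total variation,
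so two rows of $P^t$ are within $N\alpha\gamma^t$. Hence
\[
\tau\le1+\int_0^\infty\!\min(1,N\alpha\gamma^t)\,dt
=1+\frac{1+\log(N\alpha)}{\log(1/\gamma)}.
\]
Theorems 2 and 4 of \cite{UN} each use a positive integer
$d\ge\log(4N^2\alpha)/\log(1/\gamma)$ and a constant
$B\ge(A_{\max}+R_1)^2+R_1^2\ge2KR_1$. So $2\tau+1\le2d+3\le2(2d+1)$, and the
right side of (\ref{eq:delay}) is at most
\begin{equation}
\frac{2BN(2d+1)}{\lambda R_1(1-\rho)}. \label{eq:compare}
\end{equation}

The bound in \cite[Theorem 2]{UN} is $BN(2d+1)/(\lambda\mu\kappa(1-\rho))$,
where
\[
\mu\kappa=\frac{R_1(p-q)+R_2(p'-q')}{2\theta}.
\]
At most $N$ cells are occupied, so $p+p'\le\theta$ and $\mu\kappa\le R_1/2$.
That bound is therefore at least (\ref{eq:compare}).

Theorem 4 of \cite{UN} concerns the second linear piece of $\Phi$. Its
control parameter amounts to choosing $\nu>\lambda$ in that piece. In these
terms, its energy guarantee is $\Phi(\nu)$ and its delay bound is
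$2BN(2d+1)/(\lambda(\nu-\lambda))$. Since $\nu\le\mu\le R_1$, this is at least
(\ref{eq:compare}) with $\rho=\lambda/\nu$.

\end{document}
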